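# Moment matching determines the critical noise level of two bounded sets of hypotheses up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G10; Secondary 62C20, 60E15.

*Key words and phrases.* Distinguishability, composite hypotheses, Gaussian white noise, moment matching, cumulants, Poincaré inequality.

**Abstract.** A signal is observed in Gaussian white noise, and one has to decide whether it belongs to $\Theta_1$ or to $\Theta_2$. The two sets are arbitrary subsets of a ball of radius $R$ in $L_2(0,1)$. We determine, up to logarithmic factors, the largest noise level $\epsilon^*$ at which this can be done. Let $\sigma_k$ be the smallest scale at which the sets carry priors whose Gaussian smoothings satisfy a Poincaré inequality and whose first $k$ cumulant tensors nearly agree. We prove that
$$c\,\sigma_k/\log(2+R/\sigma_k)\le \epsilon^*\le Ck^2\sigma_k\,(R/\sigma_k)^{1/(k+1)}.$$
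The exponent $1/(k+1)$ is optimal for every $k$. For $k$ of logarithmic size, only logarithms separate the two sides. An analogous result holds for arbitrary, possibly unbounded, subsets of $\mathbb R^d$, with logarithms of $d$.

## 1. General Setting and Main Results

Two questions can be asked about a pair of nonparametric hypotheses: whether they can be told apart at all, and how much noise can be tolerated. For bounded sets of signals the first question was answered by Ermakov (1996). The sets are distinguishable exactly when some finite-dimensional projection separates them. (The projected sets must be taken with their closures; compare the formulation through the weak topology in Ermakov (2017).) This criterion does not measure the difficulty of the problem, so it does not give the optimal rates of distinguishability defined in the same paper.

The second question has been answered for sets of special shape. For two convex sets the hardest pair of points decides the matter (see Goldenshluger, Juditsky and Nemirovski (2015), and Donoho and Liu (1991) for estimation). For a simple hypothesis there is an extensive theory (see Ingster and Suslina (2003), Jia and Polyanskiy (2025)). When both sets are large and nonconvex, the main source of lower bounds is moment matching, in which the sets are given product priors whose first moments coincide. The method goes back to Lepski, Nemirovski and Spokoiny (1999). It was developed by Cai and Low (2011), Blanchard, Carpentier and Gutzeit (2018) and Kania et al. (2025), among others. Its optimality for linear and separable functionals is explained by a duality of Polyanskiy and Wu (2019).

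For general sets one has the theorem of Le Cam and Kraft (see Kraft (1955), and Larsson, Ruf and Ramdas (2026) for undominated families). It expresses the minimax risk through the variation distance between mixtures. It does not say which priors are least favourable or which of their features matter.

We show that moment matching, once freed from product priors, settles every bounded problem up to logarithmic factors in the noise level. No convexity, symmetry or smoothness is assumed.

We observe
$$dY(t)=\theta(t)\,dt+\epsilon\,dw(t),\qquad t\in(0,1),$$
and test $\theta\in\Theta_1$ against $\theta\in\Theta_2$, where $\Theta_1,\Theta_2\subset L_2(0,1)$ are nonempty. Let $\alpha_\epsilon(K)$ and $\beta_\epsilon(K)$ be the suprema of the two error probabilities of a test $K$. The *critical noise level* is
$$\epsilon^*=\sup\{\epsilon>0:\ \inf_K(\alpha_\epsilon(K)+\beta_\epsilon(K))\le 1/2\},\qquad \sup\emptyset=0 .$$
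The infimum is nondecreasing in $\epsilon$, and the sets are distinguishable iff $\epsilon^*>0$.

All priors below have compact support in a finite-dimensional subspace, which we identify with $\mathbb R^d$. We write $Z$ for an independent standard Gaussian vector and $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of vectors and tensors. For $\theta\sim\pi$, let $P_{\pi,\epsilon}$ be the law of $\theta+\epsilon Z$. The variation distance $\mathrm{TV}$ takes values in $[0,1]$, and $c,C$ denote positive absolute constants. The symmetric cumulant tensors $\kappa_j(\pi)$ are defined by
$$\log E e^{\langle t,\theta\rangle}=\sum_{j\ge1}\langle\kappa_j(\pi),t^{\otimes j}\rangle/j!\,.$$

We call $\pi$ *$\sigma$-pure* if
$$\operatorname{Var} f(\theta+\sigma Z)\le 2\sigma^2\,E|\nabla f(\theta+\sigma Z)|^2 \tag{1.1}$$
for all smooth $f$ that grow, with their derivatives, at most polynomially. The property does not depend on the choice of the subspace. Examples are priors with Poincaré constant at most $\sigma^2$, and products of priors whose supports have diameter at most $\sigma/2$. Two priors are *$\sigma$-matched to order $k$* if
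$$|\kappa_j(\pi_1)-\kappa_j(\pi_2)|\le j!\,\sigma^j,\qquad 1\le j\le k. \tag{1.2}$$

For $1\le k\le\infty$, let $\sigma_k=\sigma_k(\Theta_1,\Theta_2)$ be the infimum of those $\sigma>0$ for which $\Theta_1$ and $\Theta_2$ carry finitely supported $\sigma$-pure priors that are $\sigma$-matched to order $k$. Clearly $\sigma_1\le\sigma_2\le\dots\le\sigma_\infty$.

**Theorem 1.1.** *Let $1\le k<\infty$.*

*i. If $\Theta_1,\Theta_2$ lie in a ball of radius $R$, then*
$$\frac{c\,\sigma_k}{\log(2+R/\sigma_k)}\le\epsilon^*\le Ck^2\sigma_k\Big(\frac R{\sigma_k}\Big)^{1/(k+1)},$$
$$\frac{c\,\sigma_\infty}{\log(2+R/\sigma_\infty)}\le\epsilon^*\le C\sigma_\infty\log^2(2+R/\sigma_\infty).$$
*The bounds are read as $0$ when $\sigma_k$, respectively $\sigma_\infty$, vanishes.*

*ii. If $\Theta_1,\Theta_2$ lie in a subspace of dimension $d\ge1$, then*
$$\frac{c\,\sigma_\infty}{\log(2+d)}\le\epsilon^*\le Ck^2\sigma_k\,d^{1/(2k+2)} .$$

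*iii. For all large $d$ there are finite sets in the unit ball of $\mathbb R^d$ with $0<\sigma_k\le4d^{-1/2}$ and $\epsilon^*\ge c_k\,d^{-k/(2k+2)}$, where $c_k>0$. Hence the exponents $1/(k+1)$ in i and $1/(2k+2)$ in ii cannot be lowered.*

Thus, for uniformly bounded families $\Theta_1(\rho),\Theta_2(\rho)$ that approach each other, the optimal rate of distinguishability is found by comparing $\sigma_\infty(\Theta_1(\rho),\Theta_2(\rho))$ with $\epsilon$, up to logarithmic factors in $\epsilon$.

Theorem 1.1 rests on two results. The first extends the moment matching bound to priors with dependent coordinates.

**Theorem 1.2.** *Let $\pi_1,\pi_2$ be $\sigma$-pure and $\sigma$-matched to a finite order $k$, and let $E|\theta-E\theta|^2\le D^2$ under both. Then, with $\eta=1000k^2\sigma/\epsilon$,*
$$\mathrm{TV}(P_{\pi_1,\epsilon},P_{\pi_2,\epsilon})\le\eta+\frac D\sigma\,\eta^{k+1}.$$

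The second shows that such priors are present in every hard problem.

**Theorem 1.3.** *Let $\Theta_1,\Theta_2$ be disjoint and let $\pi$ be a finitely supported prior on their union. Suppose that at noise level $\epsilon$ the Bayes probability of error in deciding between $\Theta_1$ and $\Theta_2$ is at least $1/8$. Let $I$ be the mutual information between the signal and the observation. Then $\Theta_1$ and $\Theta_2$ carry finitely supported $\sigma$-pure priors that are $\sigma$-matched to all orders, with $\sigma=C\epsilon\log(2+I)$.*

The criterion also provides a substitute for the modulus of continuity of Donoho and Liu that applies to arbitrary bounded functionals.

**Corollary 1.4.** *Let $\Theta$ lie in a ball of radius $R$, let $F:\Theta\to[0,1]$, and let $0<\delta<1$. Put $\sigma=\inf_t\sigma_\infty(\{F\le t\},\{F\ge t+\delta\})$, over those $t$ for which both sets are nonempty. Assume $0<\sigma<\infty$ and put $L=\log(2+R/\sigma)$.*

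*If $\epsilon>C\sigma L^2$, no estimator satisfies $\inf_{\theta\in\Theta} P_\theta(|\hat F-F(\theta)|<\delta/2)\ge3/4$.*

*If $\epsilon<c\sigma/(L\sqrt{\log(2/\delta)})$, some estimator satisfies $\inf_{\theta\in\Theta} P_\theta(|\hat F-F(\theta)|\le\delta)\ge3/4$.*

**Example.** Let $M_1,M_2$ be symmetric $n\times n$ matrices, $n\ge3$, with operator norms at most $1$ and $\operatorname{tr}M_1^j=\operatorname{tr}M_2^j$ for $j\le k$. Let $\Theta_i=\{OM_iO^{\mathsf T}:O\in SO(n)\}$, with the prior induced by Haar measure. The mean of a polynomial of degree at most $k$ is a symmetric polynomial of degree at most $k$ in the eigenvalues, so the first $k$ cumulants agree. Haar measure has Poincaré constant at most $C/n$ (see Meckes (2019), Chapter 5), so the priors are $Cn^{-1/2}$-pure. Theorem 1.2 with $D=\sqrt n$ gives $\epsilon^*\le Ck^2n^{-1/2+1/(k+1)}$.

**Remark.** We do not know whether the logarithms in Theorem 1.1 can be removed. The density model, which Ermakov also treats, is not considered here.

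The closest predecessor of Theorem 1.2 known to us is Fathi (2021), who compares a Poincaré measure having Gaussian moments with the Gaussian law itself. Chen and Niles-Weed (2022) find the large-noise asymptotics for a fixed pair of measures with matching moments. Our proof approximates a posterior mean by polynomials inside Girsanov's formula, as is done for diffusion models by Gatmiry, Kelner and Lee (2024).

Theorem 1.3 is related to the decompositions of measures into concentrated pieces in Austin (2018), Eldan (2020) and El Alaoui and Montanari (2022). Here the pieces must satisfy a Poincaré inequality, and the decomposition must not separate the hypotheses. We use the convex envelope of Witsenhausen and Wyner (1975) and Anantharam et al. (2013), Gibbs posteriors (Catoni (2007)), and an inequality of Borell (1982).

Section 2 contains auxiliary facts. Theorems 1.2 and 1.3 are proved in Sections 3 and 4, and the remaining statements in Section 5.

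## 2. Pure Priors and Their Cumulants

By the Efron–Stein inequality, the Poincaré constant of a convolution is at most the sum of the constants, and that of a product is at most their maximum. So a $\sigma$-pure prior is $\sigma'$-pure for $\sigma'>\sigma$, and products of $\sigma$-pure priors are $\sigma$-pure. Taking linear $f$ in (1.1) shows that the covariance operator of a $\sigma$-pure prior has norm at most $\sigma^2$.

**Lemma 2.1.** *Let $Y=\theta+\sigma Z$. If $\operatorname{Var}E[g(Y)|\theta]\le\frac12\operatorname{Var}g(Y)$ for all square integrable $g$, then $\pi$ is $\sigma$-pure. This condition holds if the support of $\pi$ has diameter at most $\sigma/2$.*

*Proof.* The condition gives $\operatorname{Var}g(Y)\le2E\operatorname{Var}(g(Y)|\theta)$, and the Gaussian Poincaré inequality yields (1.1). For the second claim, use
$$|E[g(Y)|\theta]-Eg(Y)|^2\le\chi^2(P_{\delta_\theta,\sigma}\|P_{\pi,\sigma})\operatorname{Var}g(Y).$$
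By convexity the divergence is at most $e^{1/4}-1<1/2$. ∎

In the rest of this section the priors are $1$-pure and $X=\theta+Z$. For tensor-valued $f$, let $\operatorname{Var}f$ be the sum of the variances of its coordinates. Iterating (1.1) gives, for $n\ge0$,
$$\operatorname{Var}f(X)\le\sum_{a=1}^n2^a|E\nabla^af(X)|^2+2^{n+1}E|\nabla^{n+1}f(X)|^2. \tag{2.1}$$

Define the Appell polynomials $A_a(x)$, with values in symmetric tensors, by
$$e^{\langle t,x\rangle}/Ee^{\langle t,X\rangle}=\sum_{a\ge0}\langle A_a(x),t^{\otimes a}\rangle .$$
Then $A_0=1$ and $EA_a(X)=0$ for $a\ge1$. Let a tensor $T$ be symmetric in its last $a$ indices, and let a dot denote contraction over the last indices. Differentiating the generating function and then applying (2.1), we get
$$\nabla^b(T\cdot A_a)=T\cdot A_{a-b}\quad(b\le a),\qquad E|T\cdot A_a(X)|^2\le2^a|T|^2. \tag{2.2}$$

**Lemma 2.2.** *If $\pi$ is $1$-pure and $E|\theta-E\theta|^2\le D^2$, then $|\kappa_{a+1}(\pi)|\le a!\,2^{a/2}D$ for $a\ge1$.*

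*Proof.* The gradient of $\log Ee^{\langle t,\theta\rangle}$ equals $E[\theta e^{\langle t,X\rangle}]/Ee^{\langle t,X\rangle}$. Comparing coefficients, we obtain for symmetric $T$ of order $a+1$
$$\langle T,\kappa_{a+1}\rangle/a!=E\langle\theta-E\theta,\,T\cdot A_a(X)\rangle .$$
Now apply the Cauchy–Schwarz inequality and (2.2). ∎

For a power series $G(t)=\sum_a\langle G_a,t^{\otimes a}\rangle$ with symmetric coefficients, put $[G]_r=\sum_ar^a|G_a|$. Symmetrization does not increase the norm of a tensor, so $[GG']_r\le[G]_r[G']_r$. For two priors, with expectations $E_1,E_2$, write
$$B(t)=\frac{E_2e^{\langle t,\theta\rangle}}{E_1e^{\langle t,\theta\rangle}}=\sum_{a\ge0}\langle B_a,t^{\otimes a}\rangle .$$
The coefficients of $\log B$ are $(\kappa_j(\pi_2)-\kappa_j(\pi_1))/j!$. For every polynomial $G$ and $Y=\theta+\epsilon Z$,
$$E_2G(Y)=\sum_{a\ge0}\langle B_a,E_1\nabla^aG(Y)\rangle. \tag{2.3}$$
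Indeed, for $G(y)=e^{\langle t,y\rangle}$ this is the definition of $B$, and it remains to compare coefficients in $t$.

**Lemma 2.3.** *If $\pi_1,\pi_2$ are $\sigma$-pure and $\mathrm{TV}(P_{\pi_1,\sigma},P_{\pi_2,\sigma})\le1/2$, then they are $17\sigma$-matched to all orders.*

*Proof.* Let $\sigma=1$. The minimum $\omega$ of the two laws of $X$ has mass at least $1/2$. The triangle inequality in $L_2(\omega)$ gives
$$|E_1f-E_2f|\le\sqrt2\,\big((\operatorname{Var}_1f)^{1/2}+(\operatorname{Var}_2f)^{1/2}\big).$$
Take $f=\langle T,A_a(X)\rangle$, where $a\ge1$, the tensor $T$ is symmetric with $|T|=1$, and $A_a$ is built from $\pi_1$. Since $E_2A_a(X)=B_a$, we have $E_1f=0$, $E_2f=\langle T,B_a\rangle$ and $|E_2\nabla^bf|\le|B_{a-b}|$. By (2.1) and (2.2),
$$|B_a|\le\sqrt2\Big(2^{a/2}+\sum_{b=1}^a2^{b/2}|B_{a-b}|\Big)\le2\sqrt2\sum_{b=1}^a2^{b/2}|B_{a-b}|.$$
As $2\sqrt2<3$, induction gives $|B_a|\le(4\sqrt2)^a$. Since $4\sqrt2/17<1/3$, we get $[B-1]_{1/17}\le1/2$. Hence $[\log B]_{1/17}\le\log2<1$, which implies (1.2) with $\sigma=17$. ∎

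## 3. Proof of Theorem 1.2

We show that, under both priors, the posterior mean is close to one and the same polynomial. Both mixtures are then close to the law generated by that polynomial as a drift.

By scaling, let $\sigma=1$. Put $\Delta(\epsilon)=\eta+D\eta^{k+1}$. We may assume $\Delta(\epsilon)\le1$. Put
$$\rho=\frac{\sqrt{8k}}\epsilon\le\frac\eta{300k^{3/2}},\qquad\zeta=2(\rho+D\rho^{k+1}).$$
Let $Y=\theta+\epsilon Z$ and $\|f\|_i^2=E_i|f(Y)|^2$. Let $m_i(y)=E_i[\theta|Y=y]$, and let $q_i$ be the projection of $m_i$, in the norm $\|\cdot\|_i$, on vector-valued polynomials of degree at most $k-1$.

If $g(x)=Ef(x+vZ)$, Parseval's identity for Hermite polynomials reads
$$E|f(x+vZ)|^2=\sum_{a\ge0}\frac{v^{2a}}{a!}|\nabla^ag(x)|^2. \tag{3.1}$$
Apply it with $x=\theta$ and $v=\epsilon$. For a polynomial $f$ of degree at most $n$ it yields
$$|E_i\nabla^af(Y)|\le\sqrt{a!}\,\epsilon^{-a}\|f\|_i,\qquad\|\nabla f\|_i\le\sqrt n\,\epsilon^{-1}\|f\|_i . \tag{3.2}$$

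**Lemma 3.1.** $\|m_i-q_i\|_i\le D\rho^k$.

*Proof.* Omit the index $i$. Write $Y=X+vZ'$, where $X$ is as in Section 2 and $v^2=\epsilon^2-1\ge\epsilon^2/2\ge4k$. Put
$$r=m-q,\qquad g(x)=Er(x+vZ'),\qquad w_a=v^{2a}/a!,\qquad e_a=E|\nabla^ag(X)|^2 .$$
By (3.1), $\|r\|^2=\sum_aw_ae_a$.

Fix $0\le j\le k-1$. The polynomial $u=\sum_{a\le j}E\nabla^ag(X)\cdot A_a$ satisfies $E\nabla^a(g-u)(X)=0$ for $a\le j$. By (2.1),
$$E|\nabla^a(g-u)(X)|^2\le2^{j+1-a}e_{j+1},\qquad a\le j .$$
Gaussian smoothing is a bijection on polynomials of degree at most $j$, so $u$ is the smoothing of such a polynomial $f$. Since $r$ is orthogonal to $f$, we have $\|r\|^2\le\|r-f\|^2$. Expand both sides by (3.1). The terms with $a>j$ coincide and cancel. Since $w_{a-1}\le w_a/4$ for $a\le k$, we obtain
$$w_je_j\le\sum_{a\le j}w_a2^{j+1-a}e_{j+1}\le4w_je_{j+1}.$$
Using this for $j=0,\dots,k-1$, we get
$$e_0\le4^ke_k\le4^kk!\,v^{-2k}\|r\|^2\le\rho^{2k}\|r\|^2.$$
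Finally,
$$\|r\|^2=E\langle\theta-E\theta,r(Y)\rangle=E\langle\theta-E\theta,g(X)\rangle\le D\rho^k\|r\|. \qquad ∎$$

**Lemma 3.2.** *There is a polynomial $h$ of degree at most $2k$ with $\|h\|_1\le\zeta$ such that $E_2G(Y)-E_1G(Y)=E_1h(Y)G(Y)$ for all polynomials $G$ of degree at most $2k$.*

*Proof.* Use (1.2) for $j\le k$ and Lemma 2.2 for $j>k$. This gives
$$[\log B]_{\rho/2}\le\sum_{j=1}^k\Big(\frac\rho2\Big)^j+\sum_{j>k}\frac{2D}j\,2^{(j-1)/2}\Big(\frac\rho2\Big)^j\le\rho+D\rho^{k+1}\le1 .$$
Since $e^x-1\le2x$ on $[0,1]$, we have $[B-1]_{\rho/2}\le\zeta$. For $a\le2k$ we have $\sqrt{a!}\,\epsilon^{-a}\le(\rho/2)^a$. So (2.3) and (3.2) give $|E_2G-E_1G|\le\zeta\|G\|_1$. Take for $h$ the Riesz representative of this functional. ∎

**Lemma 3.3.** $\|q_2-q_1\|_2\le3\sqrt k\,\epsilon\zeta$.

*Proof.* We first bound fourth moments. The law of $Y$ has Poincaré constant at most $2\epsilon^2$. For a tensor-valued polynomial $f$, put $N(f)=(E_1|f(Y)|^4)^{1/2}$. The Poincaré inequality for $|f|^2$ gives
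$$N(f)^2\le\|f\|_1^4+8\epsilon^2N(f)N(\nabla f),$$
and so $N(f)\le\|f\|_1^2+8\epsilon^2N(\nabla f)$. Iterating and using (3.2), we get $N(f)\le2(8n)^n\|f\|_1^2$ when $\deg f\le n$ and $n\ge1$. Hence, for $\deg f\le k$,
$$\|hf\|_1\le(N(h)N(f))^{1/2}\le(100k^{3/2})^k\,\zeta\,\|f\|_1. \tag{3.3}$$

For a polynomial vector field $u$, put $\mathcal Lu(y)=\langle y-q_1(y),u(y)\rangle-\epsilon^2\operatorname{div}u(y)$. Gaussian integration by parts gives
$$E_i\mathcal Lu=E_i\langle m_i-q_1,u\rangle,\qquad i=1,2 .$$
Take $f=q_2-q_1$. Then $E_1\mathcal Lf=0$, $E_2\mathcal Lf=\|f\|_2^2$, and $\mathcal Lf$ has degree at most $2k$. Also $h\,\mathcal Lf=\mathcal L(hf)+\epsilon^2\langle\nabla h,f\rangle$. By Lemma 3.2,
$$\|f\|_2^2=E_1h\,\mathcal Lf=E_1\langle m_1-q_1,hf\rangle+\epsilon^2E_1\langle\nabla h,f\rangle .$$
We have $(100k^{3/2})^kD\rho^k\le D\eta^k\le1/\eta\le\epsilon$. So Lemma 3.1, (3.3) and (3.2) give
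$$\|f\|_2^2\le(1+\sqrt{2k})\,\epsilon\zeta\,\|f\|_1\le3\sqrt k\,\epsilon\zeta\,\|f\|_1 .$$
Interchanging the priors gives $\|f\|_1^2\le3\sqrt k\,\epsilon\zeta\,\|f\|_2$. Therefore the larger of the two norms is at most $3\sqrt k\,\epsilon\zeta$. ∎

*Proof of Theorem 1.2.* By Lemmas 3.1 and 3.3, for $i=1,2$,
$$\|m_i-q_1\|_i\le7\sqrt k\,\epsilon\,(\rho+D\rho^{k+1})\le\epsilon\Delta(\epsilon). \tag{3.4}$$
Both $\Delta(\epsilon)$ and $\epsilon\Delta(\epsilon)$ are nonincreasing in $\epsilon$. So (3.4) holds, with the same right-hand side $\epsilon\Delta(\epsilon)$, at every larger noise level.

Let $\mathbb P_i$ be the law of the process $W_s=s\theta+W^0_s$, $0\le s\le\epsilon^{-2}$, where $\theta\sim\pi_i$ and $W^0$ is a Brownian motion in $\mathbb R^d$. The vector $W_s/s$ is an observation at noise level $s^{-1/2}$. Let $m_{i,s}$ and $q_s$ be the functions $m_i$ and $q_1$ for that level, evaluated at $W_s/s$. The coefficients of $q_1$ depend continuously on $s>0$. Put
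$$\mathcal E(u)=\exp\Big\{\int\langle u_s,dW_s\rangle-\frac12\int|u_s|^2ds\Big\}.$$
By Itô's formula, $\mathbb P_i$ has the positive density $\mathcal E(m_i)$ with respect to Wiener measure, and $W_s-\int_0^sm_{i,s'}ds'$ is a $\mathbb P_i$-Brownian motion.

By (3.4), $\int|q_s|^2ds<\infty$ almost surely. So $\mathcal E(q)$ is the density of a measure of mass at most one. Complete it to a probability measure $\mathbb Q$ by adding an isolated point. Then
$$\mathrm{KL}(\mathbb P_i\|\mathbb Q)=E_i\log\frac{\mathcal E(m_i)}{\mathcal E(q)}=\frac12\int_0^{\epsilon^{-2}}E_i|m_{i,s}-q_s|^2ds\le\frac12\Delta(\epsilon)^2 .$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_i,\mathbb Q)\le\Delta(\epsilon)/2$. Hence $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\Delta(\epsilon)$. The theorem follows, because $\epsilon^2W_{\epsilon^{-2}}$ has law $P_{\pi_i,\epsilon}$. ∎

## 4. Proof of Theorem 1.3

We extract from the observation a statistic whose posteriors are nearly pure. Since it is computed from the observation, it cannot reveal which hypothesis holds.

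In this section $\theta$ takes finitely many values and $Y_s=\theta+s^{-1/2}Z$. We call $s$ the precision. Independent observations are equivalent to a single one whose precision is the sum of theirs. For $b>0$ put
$$\Phi_{s,b}(\pi)=\sup_U\{I(U;Y_s)-b\,I(U;\theta)\},$$
where $U$ takes finitely many values and is conditionally independent of $Y_s$ given $\theta$. This quantity is nondecreasing in $s$ and lies in $[0,I(\theta;Y_s)]$.

Let $\pi_U$ be the posterior given $U$, and let $\varphi(\pi)=I(\theta;Y_s)-bH(\pi)$, where $H$ is the entropy. The expression in braces equals $\varphi(\pi)-E\varphi(\pi_U)$. Thus $\Phi_{s,b}$ is the difference between the continuous function $\varphi$ and its lower convex envelope on a simplex. It follows that the supremum is attained, and that for every admissible $V$
$$E\,\Phi_{s,b}(\pi_V)\le\Phi_{s,b}(\pi)-\{I(V;Y_s)-b\,I(V;\theta)\}. \tag{4.1}$$

**Lemma 4.1.** *If $b\le1/2$ and $U$ attains $\Phi_{s,b}(\pi)$, then every posterior $\pi_u$ is $s^{-1/2}$-pure.*

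*Proof.* By (4.1), $\Phi_{s,b}(\pi_u)=0$. Work under $\pi_u$. For a centred function $f(\theta)$, let $U'=\pm1$ with probabilities $(1\pm\delta f(\theta))/2$. Then $I(U';Y_s)\le bI(U';\theta)$. Expanding both sides as $\delta\to0$ gives
$$E(E[f(\theta)|Y_s])^2\le b\,Ef(\theta)^2 .$$
On centred functions, the operator $g\mapsto E[g(Y_s)|\theta]$ is adjoint to $f\mapsto E[f(\theta)|Y_s]$ and has the same norm. So Lemma 2.1 applies. ∎

From now on $b=1/512$ and $\Phi_s=\Phi_{s,b}$. We need the following case of the reverse hypercontractive inequality of Borell (1982). If $Z,Z'$ are jointly Gaussian standard vectors with $EZ Z'^{\mathsf T}=\sqrt{1-\tau}\,\mathrm{Id}$, where $0<\tau<1$, then for bounded positive $f$
$$\tau^{-1}\log Ef(Z)^\tau\le E\log E[f(Z)|Z']. \tag{4.2}$$

The optimal $U$ is generated from the unknown $\theta$. The next lemma replaces it by a statistic, at the price of a small increase in precision.

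**Lemma 4.2.** *Let $n\ge2$ be an integer, $\tau=1/n$, $J=n/b$ and $s'=s/(1-\tau)$. There is a randomized statistic $V$ of $J$ independent observations of precision $s$, taking finitely many values, such that for a further independent observation $Y_{s'}$*
$$I(V;Y_{s'})-b\,I(V;\theta)\ge\Phi_s(\pi).$$

*Proof.* Let $U$ attain $\Phi_s(\pi)$ and put $w_u=P(U=u)>0$. Let $L_u$ be the density of the law of $Y_s$ given $U=u$ with respect to the law of $Y_s$. It is positive and bounded, and $|\log L_u|$ grows at most linearly. For observations $\mathbf Y=(Y^1,\dots,Y^J)$ of precision $s$, put
$$\Lambda_u=\prod_{j=1}^JL_u(Y^j)^\tau,\qquad\Lambda=\sum_uw_u\Lambda_u,\qquad P(V=v|\mathbf Y)=\frac{w_v\Lambda_v}\Lambda .$$
Take $U$ conditionally independent of $\mathbf Y$ given $\theta$. Jensen's inequality and $J\tau=1/b$ give
$$E\log\Lambda\ge E\log\frac{w_U\Lambda_U}{P(U|\theta)}=\frac{I(U;Y_s)}b-I(U;\theta)=\frac{\Phi_s(\pi)}b. \tag{4.3}$$

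On the other hand, by the definition of $V$,
$$\log\Lambda=\log\frac{w_V}{P(V|\theta)}+\log\frac{\Lambda_VP(V|\theta)}{P(V|\mathbf Y)} .$$
The first term has mean at most $-I(V;\theta)$. Given $\theta$ and $V=v$, the fraction in the second term has mean $E_\theta\Lambda_v=(E_\theta L_v(Y_s)^\tau)^J$. Put $\ell(\theta,v)=\tau^{-1}\log E_\theta L_v(Y_s)^\tau$. Jensen's inequality and (4.3) now give
$$\Phi_s(\pi)\le E\,\ell(\theta,V)-b\,I(V;\theta).$$

Represent $Y_s$ as $Y_{s'}$ plus an independent Gaussian vector $\xi$, and put $\tilde L_v(y)=EL_v(y+\xi)$. The normalized noises of $Y_s$ and $Y_{s'}$ have correlation $\sqrt{s/s'}=\sqrt{1-\tau}$. So (4.2) gives $\ell(\theta,v)\le E_\theta\log\tilde L_v(Y_{s'})$. Under the prior $\pi$ we have $E\tilde L_v(Y_{s'})=EL_v(Y_s)=1$ for each fixed $v$. By nonnegativity of the Kullback–Leibler divergence,
$$E\,\ell(\theta,V)\le E\log\tilde L_V(Y_{s'})\le I(V;Y_{s'}). \qquad ∎$$

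**Lemma 4.3.** *For $n\ge2$ and $s_0>0$ there is a randomized statistic $V$ of an observation of precision $n^2s_0/b$, taking finitely many values, such that $E\,\Phi_{s_0/4}(\pi_V)\le2^{-n}\Phi_{s_0}(\pi)$.*

*Proof.* Put $s_j=s_0(1-1/n)^j$, so that $s_n\ge s_0/4$. We perform $n$ steps. For step $j$ we reserve $n/b$ independent observations of precision $s_j$. The total precision is at most $n^2s_0/b$.

Let $\pi'$ be the posterior given the values recorded before step $j$. If $\Phi_{s_j}(\pi')\le\frac12\Phi_{s_{j-1}}(\pi')$, we record nothing. Otherwise we record the statistic $V_j$ of Lemma 4.2 for $\pi'$, with $s=s_j$ and $s'=s_{j-1}$. By monotonicity and (4.1),
$$E\,\Phi_{s_j}(\pi'_{V_j})\le E\,\Phi_{s_{j-1}}(\pi'_{V_j})\le\Phi_{s_{j-1}}(\pi')-\Phi_{s_j}(\pi')\le\tfrac12\Phi_{s_{j-1}}(\pi').$$
So each step halves the expectation. Let $V$ be the whole record. ∎

*Proof of Theorem 1.3.* Apply Lemma 4.3 with $n=12+\lceil\log_2(1+I)\rceil$ and $s_0=b/(n\epsilon)^2$, and put $s=s_0/4$. Then $E\Phi_s(\pi_V)\le2^{-n}I\le b/8$, so $P(\Phi_s(\pi_V)>b)\le1/8$.

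The statistic $V$ is computed from an observation at noise level $\epsilon$. Hence $e=\min_i\pi_V(\Theta_i)$ has mean at least $1/8$. Since $e\le1/2$, we get $P(e\ge1/16)\ge1/7$. So some posterior $\pi'$ satisfies
$$\Phi_s(\pi')\le b,\qquad\pi'(\Theta_1)\ge1/16,\qquad\pi'(\Theta_2)\ge1/16 .$$

Work under $\pi'$, and let $\iota\in\{1,2\}$ be the index of the set containing $\theta$. For $i=1,2$, let $U_i$ attain $\Phi_{s,2b}(\pi'(\cdot|\Theta_i))$, and put $U=(\iota,U_\iota)$. By Lemma 4.1, all posteriors $\pi'_u$ are $s^{-1/2}$-pure, and each is carried by one of the two sets.

Put $I_1=I(U;\theta|\iota)$. Since $\Phi_{s,2b}\ge0$ and $\Phi_s(\pi')\le b$,
$$2bI_1\le I(U;Y_s|\iota)\le I(U;Y_s)\le b+bI(U;\theta)\le b(1+\log2+I_1).$$
Thus $I_1\le1+\log2$ and $I(U;Y_s)\le4b$.

Put $\sigma'=s^{-1/2}$. The information $I(U;Y_s)$ is the mean of $\mathrm{KL}(P_{\pi'_U,\sigma'}\|P_{\pi',\sigma'})$. Each index has probability at least $1/16$. So for each $i$ some posterior $\pi_i=\pi'_u$ carried by $\Theta_i$ has this divergence at most $64b=1/8$. By Pinsker's inequality and the triangle inequality,
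$$\mathrm{TV}(P_{\pi_1,\sigma'},P_{\pi_2,\sigma'})\le1/2 .$$
By Lemma 2.3, $\pi_1$ and $\pi_2$ are $17\sigma'$-matched to all orders. Since $17\sigma'=34n\epsilon/\sqrt b\le C\epsilon\log(2+I)$, and both purity and matching persist when $\sigma$ increases, the theorem follows. ∎

## 5. Proofs of Theorem 1.1 and Corollary 1.4

The laws of the observation are dominated by the law of the noise. The theorem of Le Cam and Kraft therefore gives
$$\inf_K(\alpha_\epsilon(K)+\beta_\epsilon(K))=1-\inf\mathrm{TV}(P_{\pi_1,\epsilon},P_{\pi_2,\epsilon}), \tag{5.1}$$
where the last infimum is over finitely supported priors on $\Theta_1$ and $\Theta_2$. If the sets intersect, then $\epsilon^*=\sigma_\infty=0$. So we assume that they are disjoint.

*Proof of the upper bounds in Theorem 1.1.* Take $\sigma$-pure priors on the two sets, $\sigma$-matched to order $k$, with $\sigma$ close to $\sigma_k$.

In case *i*, point masses show that $\sigma_k\le2R$, so we may assume $\sigma\le3R$. Apply Theorem 1.2 with $D=R$ and with $\epsilon$ chosen so that $\eta=\frac18(\sigma/R)^{1/(k+1)}$. In case *ii*, purity allows $D=\sigma\sqrt d$, and we choose $\eta=\frac18d^{-1/(2k+2)}$. In both cases the variation distance is less than $1/2$, so $\epsilon^*\le\epsilon$ by (5.1). Let $\sigma\to\sigma_k$.

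For the bound through $\sigma_\infty>0$, take $k=\lceil\log(2+R/\sigma_\infty)\rceil$ and use $\sigma_k\le\sigma_\infty$. If $\sigma_\infty=0$, take $k=1$. ∎

*Proof of the lower bounds in Theorem 1.1.* Let $\epsilon>\epsilon^*$. By (5.1), some finitely supported prior $\pi=(\pi_1+\pi_2)/2$ has Bayes probability of error greater than $1/4$.

In case *i* we have $I\le R^2/(2\epsilon^2)$, and Theorem 1.3 gives
$$\sigma_k\le\sigma_\infty\le C\epsilon\log(2+R/\epsilon).$$
Suppose that $\sigma_k>0$, where $k\le\infty$, and put $x=R/\epsilon$, $y=R/\sigma_k$. Then $x\le Cy\log(2+x)$. This implies $2+x\le C(2+y)^2$, and hence $x\le Cy\log(2+y)$. Let $\epsilon\to\epsilon^*$.

In case *ii*, split the observation into two independent observations $Y',Y''\in\mathbb R^d$ at noise level $\sqrt2\epsilon$. For the posterior given $Y'$, let $e(Y')$ be its Bayes probability of error and $I(Y')$ its mutual information, both at this level. Since $Ee(Y')>1/4$ and $e\le1/2$, we have $P(e(Y')\ge1/8)\ge1/3$. With $\mathsf h$ denoting differential entropy,
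$$EI(Y')=\mathsf h(Y''|Y')-\mathsf h(Y''|\theta)\le\mathsf h(Y''-Y')-\mathsf h(Y''-\theta)=\frac d2\log2 .$$
So $P(I(Y')>2d)\le1/4$. Some posterior therefore satisfies the assumptions of Theorem 1.3 at level $\sqrt2\epsilon$ with $I\le2d$. Hence $\sigma_\infty\le C\epsilon\log(2+d)$. Let $\epsilon\to\epsilon^*$. ∎

*Proof of Theorem 1.1, iii.* Let $\psi$ be the Chebyshev polynomial of degree $k+1$. At the points $x_l=\cos(l\pi/(k+1))$, $0\le l\le k+1$, it equals $(-1)^l$. The divided difference on these points annihilates polynomials of degree at most $k$, and its weights alternate in sign. Its normalized positive and negative parts are therefore probability measures with the same first $k$ moments. They are carried by the sets $G_i=\{x_l:\psi(x_l)=(-1)^i\}$, $i=1,2$.

Put $\Theta_i=d^{-1/2}G_i^d$. The corresponding product priors have the same first $k$ cumulant tensors and are $4d^{-1/2}$-pure by Lemma 2.1. So $\sigma_k\le4d^{-1/2}$.

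After multiplication by $\sqrt d$, we observe $x+vZ$ with $x\in G_i^d$ and $v=\epsilon\sqrt d$. Let $f$ be the polynomial with $Ef(t+vZ_1)=\psi(t)$. By (3.1), for $v\ge1$ and $|t|\le1$, the variance of $f(t+vZ_1)$ is at most $C_kv^{2k+2}$. The average of $f$ over the $d$ observed coordinates thus has mean $(-1)^i$ and variance at most $C_kv^{2k+2}/d$. For $v=c_kd^{1/(2k+2)}$ and large $d$, Chebyshev's inequality shows that its sign gives a test with $\alpha_\epsilon+\beta_\epsilon\le1/2$. Hence $\epsilon^*\ge c_kd^{-k/(2k+2)}$, and $\sigma_k>0$ by part *i*. ∎

*Proof of Corollary 1.4.* If $\epsilon>C\sigma L^2$, Theorem 1.1 gives a $t$ for which the pair $\{F\le t\}$, $\{F\ge t+\delta\}$ has critical level below $\epsilon$. An estimator with the stated property would make $\{\hat F>t+\delta/2\}$ a test with $\alpha_\epsilon+\beta_\epsilon\le1/2$, which is impossible.

In the second case, every such pair has critical level at least $c\sigma/L$. The observation can be split into $C\log(2/\delta)$ independent observations with noise below this level. By repetition, for each $t\in\delta\mathbb Z\cap[0,1]$ there is a test of the corresponding pair with both error probabilities at most $\delta/8$. (A constant test serves if one of the sets is empty.) There are at most $2/\delta$ such $t$, so with probability at least $3/4$ no test errs. On that event, $\delta$ times the number of rejections differs from $F(\theta)$ by at most $\delta$. ∎
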